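# A Short Complexity Proof for a Mehrotra-Type Algorithm for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koulaei and Terlaky proved that a safeguarded Mehrotra-type algorithm with the Nesterov–Todd direction, started at a feasible point of a fixed wide neighborhood, solves a semidefinite optimization problem in $\mathcal O(n^2\log(X^0\bullet S^0/\epsilon))$ iterations. We give a short, self-contained proof of this theorem, based on one entrywise inequality and the polarization identity. They also state an $\mathcal O(n\log(X^0\bullet S^0/\epsilon))$ bound for a modified algorithm, but we show by an example that the step size estimate behind it is false. Our argument gives $\mathcal O(n^{3/2}\log(X^0\bullet S^0/\epsilon))$ iterations for the modified algorithm as they define it, and $\mathcal O(n\log(X^0\bullet S^0/\epsilon))$ after one weight in its safeguard is changed.

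**Keywords:** Semidefinite optimization, Mehrotra-type algorithm, Nesterov–Todd direction, iteration complexity.

## 1 Introduction

Most interior-point software for linear optimization (LO) and semidefinite optimization (SDO) uses some form of Mehrotra's predictor-corrector method [6]. Its corrector equation contains a product of two predictor directions, which complicates the worst-case analysis. For LO, Salahi, Peng and Terlaky [10] showed that a feasible version of the method may take very small steps, and they obtained polynomial bounds by adding a safeguard.

Koulaei and Terlaky [2] carried the safeguarded method over to SDO, using the Nesterov–Todd (NT) direction [8] and the symmetrization of Y. Zhang [13]. Their analysis works with Kronecker products and rests on a collection of estimates from Monteiro and Zhang [7]. Later papers treat other, second-order variants [5, 9, 12]. In particular, Liu, Liu and Liu [5] alter the predictor step size and obtain a bound linear in the rank for such a variant over symmetric cones.

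Our aim is a direct proof of the complexity theorem of [2]. Throughout, the neighborhood parameter $\gamma\in(0,\frac12)$ is fixed, the starting point is feasible and lies in the neighborhood, and $L=\log(X^0\bullet S^0/\epsilon)>0$. We obtain the following results.

- The $\mathcal O(n^2L)$ bound for the basic algorithm [2, Theorem 3.8] is proved in full. Our bound on the safeguard step is twice that of [2, Theorem 3.7].
- For the modified algorithm, the step size bound $3\gamma/(8n)$ of [2, Theorem 4.5] is false. The correct worst-case order is $n^{-3/2}$, and we prove an $\mathcal O(n^{3/2}L)$ iteration bound.
- The $\mathcal O(nL)$ bound holds if the safeguard weights the second-order term by a possibly shorter predictor step size. For LO this changes nothing.

Thus we do not prove the $\mathcal O(nL)$ bound of [2, Theorem 4.6] for the modified algorithm as defined there. In the form $\lceil KnL\rceil$ for all $\epsilon$, that bound is false for every constant $K$. We leave open whether it holds under the restriction $L\ge1$. These remarks concern the 2007 report [2]; we have not compared the journal version [3].

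Several ingredients of the proof are known. The scaled space is that of Sturm and Zhang [11] and de Klerk [1]. Polarization is applied to the predictor in [2, Lemma 3.6], the comparison of a product with its symmetric part appears in [7], and the overall plan follows [10]. The idea of altering the predictor step size is also not ours [5]. The simplification comes from keeping the polarization identity exact and estimating the scaled Newton equation entry by entry. No Kronecker products or quoted lemmas are then needed, and one step size theorem covers all three algorithms.

Section 2 states the problem and the algorithm. Section 3 contains the proof of the main theorem, Section 4 treats the modified algorithm, and Section 5 concludes.

We use the following notation:

- $\mathcal S^n$: the real symmetric $n\times n$ matrices, with the semidefinite order $\succeq$;
- $Y\bullet Z=\operatorname{Tr}(Y^TZ)$, and $Y\circ Z=\frac12(YZ+ZY)$;
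- $\|\cdot\|$ and $\|\cdot\|_F$: the spectral and Frobenius norms;
- $\lambda_{\min}$: the smallest eigenvalue of a matrix with real spectrum;
- $e_i$: the $i$th unit vector.

## 2 The SDO problem and preliminary discussions

### 2.1 The SDO problem

Let $C,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$, with the $A_i$ linearly independent. The primal and dual problems are

$$
\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},
$$

$$
\max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\}.
$$

For a feasible triple $(X,y,S)$ put $\mu=X\bullet S/n$. The iterates are kept in the neighborhood

$$
\mathcal N_\infty^-(\gamma)=\{(X,y,S)\text{ feasible}:\ X\succ0,\ S\succ0,\ \lambda_{\min}(XS)\ge\gamma\mu\}.
$$

### 2.2 The Newton direction and the Mehrotra-type algorithm

The NT scaling matrix is $P=\big(X^{-1/2}(X^{1/2}SX^{1/2})^{1/2}X^{-1/2}\big)^{1/2}$. It satisfies $P^2XP^2=S$. Let $H_P(M)$ denote the symmetric part of $PMP^{-1}$. Every direction that we use solves a system

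$$
\begin{aligned}
&A_i\bullet\Delta X=0\quad(1\le i\le m),\qquad \sum_i\Delta y_iA_i+\Delta S=0,\\
&H_P(X\Delta S+\Delta XS)=\sigma\mu I-H_P(XS)-\theta H_P(\Delta X^a\Delta S^a),
\end{aligned}\tag{1}
$$

with $\sigma,\theta\in[0,1]$. The predictor $(\Delta X^a,\Delta y^a,\Delta S^a)$ is the solution for $\sigma=\theta=0$. Its step size $\alpha_a$ is the largest $\alpha$ for which $X+\alpha\Delta X^a\succeq0$ and $S+\alpha\Delta S^a\succeq0$.

For a corrector direction write

$$
(X(\alpha),y(\alpha),S(\alpha))=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S),\qquad \mu(\alpha)=X(\alpha)\bullet S(\alpha)/n.
$$

The step size $\alpha_c$ is the supremum of the $\alpha$ for which this point lies in $\mathcal N_\infty^-(\gamma)$. By continuity, the point at $\alpha_c$ either lies in the neighborhood or has zero gap, in which case the algorithm stops. Capping $\alpha_c$ at $1$ would not affect any result below.

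> **Algorithm 1** ([2]).
>
> **Input:** $\gamma\in(0,\frac12)$, $\epsilon>0$ and $(X^0,y^0,S^0)\in\mathcal N_\infty^-(\gamma)$. Set $\tau=2\gamma^2/(3n^2)$.
>
> **While** $X\bullet S\ge\epsilon$:
> 1. *Predictor.* Compute $P$, the predictor direction and $\alpha_a$.
> 2. *Corrector.* If $\alpha_a\ge0.1$, solve (1) with $\sigma=(1-\alpha_a)^3$ and $\theta=1$, and compute $\alpha_c$.
> 3. *Safeguard.* If $\alpha_a<0.1$ or $\alpha_c<\tau$, solve (1) with $\sigma=\gamma/(1-\gamma)$ and $\theta=1$, and compute $\alpha_c$.
> 4. Move to $(X(\alpha_c),y(\alpha_c),S(\alpha_c))$.

## 3 Complexity analysis of the algorithm

Fix $(X,y,S)\in\mathcal N_\infty^-(\gamma)$ and set

$$
V=PXP=P^{-1}SP^{-1},\qquad D_X=P\Delta XP,\qquad D_S=P^{-1}\Delta SP^{-1}.
$$

Define $D_X^a$ and $D_S^a$ in the same way. Since $V^2=PXSP^{-1}$, we have

$$
V^2\succeq\gamma\mu I,\qquad \|V\|_F^2=n\mu. \tag{2}
$$

Let $\mathcal L\subseteq\mathcal S^n$ be the orthogonal complement of the matrices $P^{-1}A_iP^{-1}$. For symmetric $Y,Z$ we have $H_P(YZ)=(PYP)\circ(P^{-1}ZP^{-1})$, so (1) becomes

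$$
D_X\in\mathcal L,\qquad D_S\in\mathcal L^\perp,\qquad V\circ(D_X+D_S)=R:=\sigma\mu I-V^2-\theta D_X^a\circ D_S^a. \tag{3}
$$

**Lemma 3.1.** *For every $R\in\mathcal S^n$, the equation $V\circ T=R$ has a unique solution $T\in\mathcal S^n$, and $\|T\|_F\le\|V^{-1}R\|_F$.*

*Proof.* Use an orthonormal basis in which $V=\operatorname{diag}(v_1,\dots,v_n)$. The equation reads $T_{ij}=2R_{ij}/(v_i+v_j)$, and

$$
\frac2{v_i+v_j}\le\frac12\Big(\frac1{v_i}+\frac1{v_j}\Big).
$$

Hence $\|T\|_F\le\|V^{-1}\circ R\|_F$. The matrix $V^{-1}\circ R$ is the symmetric part of $V^{-1}R$, so its norm is at most $\|V^{-1}R\|_F$. ∎

Thus (3) has a unique solution: $D_X$ and $D_S$ are the projections of $T$ onto $\mathcal L$ and $\mathcal L^\perp$. In particular, $D_X^a+D_S^a=-V$.

For symmetric $Y,Z$ with $Y\bullet Z=0$, polarization gives

$$
4\,Y\circ Z=(Y+Z)^2-(Y-Z)^2,\qquad \|Y-Z\|_F=\|Y+Z\|_F. \tag{4}
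$$

Put $Q=D_X^a-D_S^a$ and $\beta=1+\theta/4$. Applying (4) to the predictor, we get

$$
R=\sigma\mu I-\beta V^2+\tfrac\theta4Q^2,\qquad \|Q\|_F^2=n\mu. \tag{5}
$$

Along the direction (3), the symmetrized product is

$$
M(\alpha):=(V+\alpha D_X)\circ(V+\alpha D_S)=V^2+\alpha R+\alpha^2D_X\circ D_S. \tag{6}
$$

Taking traces and using orthogonality yields

$$
\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu. \tag{7}
$$

The case $\sigma=\theta=0$ shows that $\alpha_a\le1$.

The predictor enters the remaining estimates only through the number $\kappa=\|V^{-1}Q\|$.

**Lemma 3.2.** *If $\sigma=\gamma/(1-\gamma)$, then $T=D_X+D_S$ satisfies*

$$
\|T\|_F\le\Big(1+\frac{\theta(1+\kappa)}4\Big)\sqrt{n\mu}.
$$

*Proof.* By Lemma 3.1 and (5),

$$
\|T\|_F\le\|\sigma\mu V^{-1}-\beta V\|_F+\tfrac\theta4\|V^{-1}Q^2\|_F.
$$

Since $\sigma\le2\gamma$, each eigenvalue $v$ of $V$ satisfies $0\le\sigma\mu/v\le2v$ by (2). Therefore $|\sigma\mu/v-\beta v|\le\beta v$, and the first norm is at most $\beta\sqrt{n\mu}$. The second norm is at most $\kappa\|Q\|_F=\kappa\sqrt{n\mu}$. ∎

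We can now bound the safeguard step.

**Theorem 3.3.** *Let $(X,y,S)\in\mathcal N_\infty^-(\gamma)$, $\sigma=\gamma/(1-\gamma)$ and $\theta\in[0,1]$. If $\omega\ge1$ and $\theta(1+\kappa)\le2\omega$, then every step*

$$
0\le\alpha\le\frac{4\gamma}{3n\omega^2}
$$

*along the solution of (1) stays in $\mathcal N_\infty^-(\gamma)$.*

*Proof.* Such an $\alpha$ is less than $\frac23$. Lemma 3.2 gives $\|T\|_F\le\frac32\omega\sqrt{n\mu}$, so $\alpha\|T\|_F^2\le3\gamma\mu$. By (4) and (5),

$$
D_X\circ D_S\succeq-\tfrac14\|T\|_F^2\,I,\qquad R\succeq\sigma\mu I-\tfrac54V^2.
$$

Insert these bounds into (6), and use (2), (7) and the identity $\sigma=\gamma+\gamma\sigma$:

$$
\begin{aligned}
M(\alpha)&\succeq\big(1-\tfrac54\alpha\big)V^2+\alpha\sigma\mu I-\tfrac34\alpha\gamma\mu I\\
&\succeq\big(\gamma(1-2\alpha)+\alpha\sigma\big)\mu I=\gamma\mu(\alpha)I\succ0.
\end{aligned}
$$

A null vector $u$ of $V+\alpha D_X$ or of $V+\alpha D_S$ would give $u^TM(\alpha)u=0$. Both matrices are therefore nonsingular on the whole interval, and by continuity they are positive definite.

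Their product is similar to $X(\alpha)S(\alpha)$ and has real eigenvalues. If $\lambda$ is one of these and $u$ is a corresponding real unit eigenvector of the product, then $\lambda=u^TM(\alpha)u\ge\gamma\mu(\alpha)$. Finally, (1) preserves the linear constraints. ∎

The main theorem follows. Put $\delta=\min\{\frac14,\,1-2\gamma\}$.

**Theorem 3.4.** *Let $\gamma\in(0,\frac12)$, $(X^0,y^0,S^0)\in\mathcal N_\infty^-(\gamma)$ and $0<\epsilon<X^0\bullet S^0$. Algorithm 1 reaches a feasible point with $X\bullet S<\epsilon$ in at most*

$$
\Big\lceil\frac{3n^2}{2\delta\gamma^2}\log\frac{X^0\bullet S^0}{\epsilon}\Big\rceil
$$

*iterations.*

*Proof.* By (2) and (5), $\kappa\le\|V^{-1}\|\,\|Q\|_F\le\sqrt{n/\gamma}$. Theorem 3.3 with $\theta=1$ and $\omega=\sqrt{n/\gamma}$ shows that every safeguard step satisfies $\alpha_c\ge4\gamma^2/(3n^2)=2\tau$. Every other accepted step is at least $\tau$, by the test in Step 3.

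In both cases $1-\sigma\ge\delta$, because $1-0.9^3>\frac14$ and $1-\gamma/(1-\gamma)\ge1-2\gamma$. By (7), each iteration multiplies the gap by at most $1-\delta\tau<e^{-\delta\tau}$. Hence $\lceil L/(\delta\tau)\rceil$ iterations suffice. ∎

## 4 Modified version of Algorithm 1

The modified method of [2, Section 4] is Algorithm 1 with $\theta=\alpha_a$ in Steps 2 and 3 and with $\tau=3\gamma/(8n)$. We call it **Algorithm 2**.

In LO, feasibility of the predictor step also makes the complementarity products nonnegative. In SDO, the symmetrized product of two positive semidefinite matrices need not be positive semidefinite. We therefore also consider the step size

$$
\alpha_s=\max\big\{\alpha\in[0,1]:\ H_P\big((X+\alpha\Delta X^a)(S+\alpha\Delta S^a)\big)\succeq0\big\}.
$$

**Algorithm 2′** is Algorithm 2 with $\theta=\alpha_s$ in Step 3, and no other change.

**Lemma 4.1.** *Let $\kappa_0=\|V^{-1/2}QV^{-1/2}\|$. Then*

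$$
\alpha_a=\frac2{1+\kappa_0},\qquad \alpha_s=\frac2{1+\kappa},\qquad \kappa_0\le\kappa\le(n/\gamma)^{1/4}\kappa_0.
$$

*Proof.* The scaled primal and dual points along the predictor are $\frac12\big((2-\alpha)V\pm\alpha Q\big)$. For $\alpha\ge0$, both are positive semidefinite exactly when $\alpha\kappa_0\le2-\alpha$.

Their symmetrized product is $\frac14\big((2-\alpha)^2V^2-\alpha^2Q^2\big)$. For $\alpha\in[0,1]$, it is positive semidefinite exactly when $\alpha\kappa\le2-\alpha$. Also $\kappa\ge1$, since $\|V\|_F=\|Q\|_F\le\|V\|_F\,\kappa$. This proves the two formulas.

Finally, $V^{-1}Q=V^{-1/2}(V^{-1/2}QV^{-1/2})V^{1/2}$. The middle factor is symmetric, so $\kappa_0$ is the spectral radius of $V^{-1}Q$, and $\kappa_0\le\kappa$. By (2), $\|V^{-1/2}\|\,\|V^{1/2}\|\le(n/\gamma)^{1/4}$, which gives the last inequality. ∎

When the data and the starting point are diagonal, $\kappa=\kappa_0$ at every iteration. So Algorithms 2 and 2′ extend the same LO method.

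**Theorem 4.2.** *Under the assumptions of Theorem 3.4, the following hold.*

*(i) Algorithm 2′ has safeguard steps $\alpha_c\ge4\gamma/(3n)$ and stops within $\big\lceil\frac{8n}{3\delta\gamma}L\big\rceil$ iterations.*

*(ii) Algorithm 2 has safeguard steps $\alpha_c\ge\frac43(\gamma/n)^{3/2}$ and stops within $\big\lceil\frac8{3\delta}(n/\gamma)^{3/2}L\big\rceil$ iterations.*

*Proof.* By Lemma 4.1, $\alpha_s(1+\kappa)=2$ and $\alpha_a(1+\kappa)\le2(n/\gamma)^{1/4}$. Apply Theorem 3.3 with $\omega=1$ for (i) and with $\omega=(n/\gamma)^{1/4}$ for (ii). Every accepted step is then at least $\frac38\gamma/n$ in (i) and at least $\frac38(\gamma/n)^{3/2}$ in (ii). The iterations are counted as in Theorem 3.4. ∎

Theorem 4.5 of [2] claims $\alpha_c\ge3\gamma/(8n)$ for Algorithm 2. It depends on Lemma 4.2 of that paper, whose proof uses a lower bound on $\alpha_a$ where an upper bound is needed. The next result shows that the claim itself fails and that the order of our step size bound in (ii) is sharp. It is not used in any of the preceding proofs.

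**Proposition 4.3.** *Fix $\gamma\in(0,\frac12)$. For all large $n$ there are an SDO problem with $m=2$ and a starting point in $\mathcal N_\infty^-(\gamma)$ at which Algorithm 2 uses the safeguard and takes a step $\alpha_c=\mathcal O(n^{-3/2})$.*

*Proof.* We choose the directions first and then fit the constraints to them. Let $V=\operatorname{diag}(v_i)$, where $v_i>0$ and

$$
v_1^2=\frac n2,\qquad v_2^2=v_3^2=v_4^2=\gamma,\qquad v_i^2=\frac{n/2-3\gamma}{n-4}\ge\frac12\quad(i\ge5).
$$

Then (2) holds with $\mu=1$. Put $Q=\sqrt{n/2}\,(e_1e_2^T+e_2e_1^T)$, so that $\|Q\|_F^2=n$ and $\kappa_0=(n/(2\gamma))^{1/4}$.

Take $\theta=2/(1+\kappa_0)$ and $\sigma=\gamma/(1-\gamma)$, and define $R$ by (5). This matrix is diagonal, so $T=V^{-1}R$ solves $V\circ T=R$. We have

$$
T_{22}=\frac{\sigma-\beta\gamma+\theta n/8}{\sqrt\gamma}=\Theta(n^{3/4}),\qquad T_{33}=\frac{\sigma-\beta\gamma}{\sqrt\gamma}=\mathcal O(1).
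$$

For large $n$, define $\eta>0$ by $2\eta^2=\|T\|_F^2-(1-\sigma)^2n$. Then $\eta^2=\Omega(n^{3/2})$. Set

$$
E=(1-\sigma)Q+\eta(e_3e_3^T-e_4e_4^T).
$$

By construction,

$$
\|Q\|_F=\|V\|_F,\quad \|E\|_F=\|T\|_F,\quad Q\bullet T=E\bullet V=0,\quad E\bullet Q=(1-\sigma)n=-T\bullet V.
$$

Consequently, both $Q-V$ and $T+E$ are orthogonal to both of

$$
A_1=Q+V,\qquad A_2=T-E.
$$

These two matrices are linearly independent, since $A_1\ne0$ has equal third and fourth diagonal entries and $A_2$ does not.

Take $C=V$ and $b_i=A_i\bullet V$, and start at $(V,0,V)\in\mathcal N_\infty^-(\gamma)$, where $P=I$. By uniqueness in (3), the predictor is $D_X^a=\frac12(Q-V)$, $D_S^a=-\frac12(Q+V)$. Lemma 4.1 gives $\alpha_a=\theta$, which is below $0.1$ for large $n$. The safeguard is therefore used, and its direction is $D_X=\frac12(T+E)$, $D_S=\frac12(T-E)$.

The vector $e_3$ is an eigenvector of $X(\alpha)S(\alpha)$, with eigenvalue

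$$
\Big(\sqrt\gamma+\frac\alpha2T_{33}\Big)^2-\frac{\alpha^2\eta^2}4
=\gamma\mu(\alpha)+\frac\alpha4\Big((4-\theta)\gamma-\alpha(\eta^2-T_{33}^2)\Big).
$$

Membership in the neighborhood thus forces $\alpha\le4\gamma/(\eta^2-T_{33}^2)=\mathcal O(n^{-3/2})$. ∎

Given any constant $K>0$, choose $\epsilon$ in this example so that $L=1/(Kn)$. Then $\lceil KnL\rceil=1$. For large $n$, however, the first iteration multiplies the gap by at least $1-\alpha_c>e^{-L}$, so the algorithm does not stop. Hence Algorithm 2 admits no bound $\lceil KnL\rceil$ valid for all $\epsilon$. Since the example concerns a single iteration, it does not decide whether an $\mathcal O(nL)$ bound holds for $L\ge1$.

## 5 Conclusion

The $\mathcal O(n^2L)$ theorem of Koulaei and Terlaky follows from an entrywise estimate for the equation $V\circ T=R$ and two applications of polarization. The same step size theorem gives $\mathcal O(n^{3/2}L)$ iterations for their modified algorithm, and $\mathcal O(nL)$ iterations when its safeguard uses $\alpha_s$ in place of $\alpha_a$. Without this change a step can be as short as order $n^{-3/2}$. Any improvement of the exponent $3/2$ would therefore have to consider several iterations together.
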